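\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage[lined,boxed]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\one}{{\bf 1}}
\newcommand{\OPT}{{\rm OPT}}

\begin{document}

\title{When is the cheapest reliable system series-parallel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the allocation of redundant components, at minimum cost and under a reliability constraint, on an arbitrary coherent structure. We prove that the continuous problem always has a series-parallel optimum if and only if the minimal cut sets form an ideal clutter. In particular, no two-terminal network is better than its best path with redundant edges. For any structure, the worst ratio between the series-parallel optimum and the true one is within an absolute constant factor of the integrality gap of the cut relaxation, and it tends to this gap as the required reliability tends to one. With integer numbers of components, the sharp ratio is $2$ for two-terminal and $3$ for all-terminal networks. This gives deterministic $(2+\varepsilon)$- and $(3+\varepsilon)$-approximation algorithms that never violate the reliability constraint, for arbitrary costs and failure probabilities.
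\end{abstract}

\section{Introduction}\label{intro}

A designer who needs more reliability than single components can provide has two options:
\begin{itemize}
\item fix one minimal set of subsystems that makes the system work, and install parallel components in each of them, or
\item build alternative subsystems too, so that the system can work in several overlapping ways.
\end{itemize}
The first option produces a series-parallel system, that is, a series of parallel blocks. The second one produces bridges, rings, meshes and other so called complex systems. This paper determines how much money the second option can save.

The two options have very different theories. Minimizing the cost of a series-parallel system is NP-hard \cite{chern}, but the reliability is an explicit product and several exact methods are available \cite{ruan,castro,yeh}. The method of Castro, Gago, Hartillo, Puerto and Ucha \cite{castro}, which is our starting point, allows several types of components in each subsystem. It starts from a linear relaxation that asks for a component in every subsystem, and returns to the reliable designs along a test set given in closed form. The series-parallel shape is an assumption of that model. We shall see that the same covering constraints, written for a general structure, decide whether the assumption is harmless.

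For networks, even the evaluation of a design is \#P-hard \cite{valiant,provan}, although there are randomized approximation schemes \cite{karger,feng}. The design problem is usually treated by branch and bound \cite{jan} or by metaheuristics \cite{dengiz}. For three-layer networks with capacities, \cite{andreev} gives a logarithmic cost guarantee with relaxed reliability requirements. We know of no published constant-factor algorithm for general networks that meets the required reliability.

The classical comparison of the two options says that duplicating every component is at least as good as duplicating the whole system \cite{barlow}. It concerns disjoint copies of one system, and does not cover routes that overlap or have different costs. Closer to our question are models in which each cut is constrained separately. There, a replicated path or tree is a standard approximate solution \cite{cckk,cjk}. Bishop and Povyakalo \cite{bishop}, who allocate software tests so as to strengthen the weakest cut, compare a single path with the linear program over the cuts. However, reliability depends on all the cuts together, and there may be exponentially many. Replacing it by the weakest cut is accurate only when the structure is fixed and the failure probability tends to zero.

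Our results hold for structures of any size. We assume independent failures and no upper bounds on the number of components, and we obtain the following.
\begin{itemize}
\item With continuous amounts of redundancy, a series-parallel design is \emph{exactly} optimal, for all costs and all required reliabilities, if and only if the covering polyhedron of the cuts is integral (Theorem \ref{thm:ideal}). This includes all two-terminal networks, directed or not.
\item If that polyhedron has integrality gap $\alpha$, the worst ratio between the series-parallel optimum and the true one lies between $\alpha$ and $144\alpha$. It is at most $5\alpha$ for required reliabilities $R_0\ge 1/2$, and tends to $\alpha$ as $R_0\to1$ (Theorem \ref{thm:gap}).
\item With integer variables, the sharp ratio is $2$ for two-terminal networks and $3$ for all-terminal networks (Theorem \ref{thm:integer}). Up to $\varepsilon$, both factors are achieved in polynomial time (Theorem \ref{thm:alg}).
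\end{itemize}

The main tool is an upper bound for reliability that comes from a \emph{fractional} packing of cuts. It extends the edge-packing bound \cite{colbourn}, where the cuts must be disjoint. To choose the packing, we regard a design as a congested traffic network and compute its equilibrium with the potential of Beckmann, McGuire and Winsten \cite{beckmann}. All the routes used at equilibrium have the same delay. With a suitable delay function, each of them becomes a series-parallel design at least as reliable as the original one, and their average cost is no larger. A different analogy with flows, which estimates percolation on trees up to constant factors, is due to Lyons \cite{lyons}.

Section \ref{sec:model} sets up the model. Section \ref{sec:greedy} proves the packing bound by a greedy procedure, and Section \ref{sec:review} recalls the facts we need on covering polyhedra. The exact result is in Section \ref{sec:main} and general structures are treated in Section \ref{sec:gap}. Section \ref{sec:comp} deals with integer designs and algorithms, and Section \ref{sec:conclusion} closes with two open questions.

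\section{General model}\label{sec:model}

We keep the notation of \cite{castro} and add the structure of the system.
\begin{itemize}
\item $n$ number of subsystems that may be built.
\item $\PP$ family of minimal path sets. It is a nonempty family of nonempty subsets of $\{1,\ldots,n\}$, none containing another.
\item $\CC$ family of minimal cut sets, or \emph{cuts}: the minimal sets that meet every member of $\PP$.
\item $k_i$ number of component types for subsystem $i$.
\item $r_{ij}\in(0,1)$, $c_{ij}>0$ reliability and cost of type $j$ in subsystem $i$.
\item $x_{ij}$ number of installed components of that type.
\item $R_0\in(0,1)$ required reliability.
\end{itemize}
The assumptions are these:
\begin{itemize}
\item Components fail independently.
\item A subsystem works when at least one of its components works. An empty subsystem does not work.
\item The system works when the working subsystems contain a member of $\PP$ or, equivalently, meet every cut.
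\item Any number of components of each type can be installed.
\end{itemize}

Put $a_{ij}=-\log(1-r_{ij})$. Subsystem $i$ fails with probability $e^{-y_i}$, where $y_i=y_i(x)=\sum_j a_{ij}x_{ij}$ is its \emph{level}. For $y\in[0,\infty]^n$, let $R(y)$ be the probability that the system works. The problem is
$$
\begin{array}{lcl}
(RP) & \min & c(x)=\sum_{i=1}^n\sum_{j=1}^{k_i}c_{ij}x_{ij}\\ \noalign{\smallskip}
 & \mbox{s. t.} & R(y(x))\ge R_0,\\ \noalign{\smallskip}
 & & x_{ij}\in{\mathbb Z}_+\quad\mbox{for all } i,j.
\end{array}
$$
If integrality is dropped, only the best rate $\gamma_i=\min_j c_{ij}/a_{ij}$ of each subsystem matters, and we get the continuous problem
$$
\begin{array}{lcl}
(CRP) & \min & \gamma\cdot y\\ \noalign{\smallskip}
 & \mbox{s. t.} & R(y)\ge R_0,\quad y\in{\mathbb R}^n_+.
\end{array}
$$
In general it is not convex.

A design is \emph{series-parallel} if its nonempty subsystems form a member of $\PP$. We denote by $\beta(R_0)$ the supremum, over all positive vectors $\gamma$, of the cost of the cheapest feasible series-parallel design of $(CRP)$ divided by the optimal value of $(CRP)$.

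We write $w(A)=\sum_{i\in A}w_i$, and $\one_A$ for the incidence vector of $A$. The function
$$
\varphi(u)=-\log(1-e^{-u})
$$
is a decreasing bijection of $[0,\infty]$ with $\varphi(\varphi(u))=u$. A series-parallel design $z$ with support $P$ satisfies $-\log R(z)=\sum_{i\in P}\varphi(z_i)$. We shall need the effect of multiplying all the levels by a constant. The second assertion below is a case of a classical inequality \cite[Ch.~4]{barlow}.

\begin{lemma}\label{lem:scale}
Let $t\ge1$ and $0<\sigma<\infty$. If $\varphi(u)\le\sigma$, then
\begin{equation}\label{eq:scale}
\varphi(tu)\le \frac{\varphi(t\varphi(\sigma))}{\sigma}\,\varphi(u).
\end{equation}
Consequently, if $z$ is series-parallel and $R(z)\ge\rho$, with $0<\rho<1$, then $R(tz)\ge1-(1-\rho)^t$.
\end{lemma}
\begin{proof}
The function $\psi(q)=-\log(1-q)/q$ increases on $(0,1)$. With $q=e^{-u}$ we have $-u\varphi'(u)/\varphi(u)=\psi(1-q)/\psi(q)$, which increases with $u$. Hence $\varphi(tu)/\varphi(u)$ is nonincreasing in $u$, and (\ref{eq:scale}) follows from $u\ge\varphi(\sigma)$. For the second assertion take $\sigma=-\log\rho$ and add (\ref{eq:scale}) over the support of $z$. This gives $-\log R(tz)\le\varphi(t\varphi(\sigma))=-\log(1-(1-\rho)^t)$.
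\end{proof}

\section{Bounding the reliability with a greedy procedure}\label{sec:greedy}

Let $y^A$ be the vector obtained from $y$ by setting the coordinates in $A$ to $\infty$, which makes those subsystems perfect. We abbreviate $y^{\{i\}}$ to $y^i$. Given $s\in{\mathbb R}_+^n$, we say that a cut $C$ is \emph{light} for $(y,s)$ if $y$ is finite on $C$ and
$$
\sum_{i\in C}\frac{y_i}{\varphi(s_i)}\le 1.
$$
A term with $s_i=0$ is equal to zero.

\begin{lemma}\label{lem:cut}
If $C$ is light for $(y,s)$, then $R(y^i)\ge e^{s_i}R(y)$ for some $i\in C$.
\end{lemma}
\begin{proof}
An index with $s_i=0$ satisfies the conclusion, so assume that there is none in $C$. Put $z_i=\varphi(s_i)$, so that $1-e^{-z_i}=e^{-s_i}$, and number the cut as $C=\{1,\ldots,m\}$ with $z_1\ge\cdots\ge z_m$. Define
$$
H(\theta,z)=\frac{1-e^{-\theta z}}{1-e^{-z}},\qquad 0\le\theta\le1,\quad z>0.
$$
Clearly $H\le1$. Moreover, $H$ is nondecreasing in $z$, because for $\theta>0$
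$$
z\,\frac{\partial\log H}{\partial z}=\frac{\theta z}{e^{\theta z}-1}-\frac{z}{e^z-1}\ge0.
$$
Let $\theta_i=y_i/z_i$ and $\Theta_k=\theta_k+\cdots+\theta_m\le1$, and put
$$
T_k=\sum_{i=k}^m e^{-(y_k+\cdots+y_{i-1})}H(\theta_i,z_i).
$$
We claim that $T_k\le H(\Theta_k,z_k)$. Equality holds for $k=m$. By descending induction, and since $z_{k+1}\le z_k$,
$$
T_k=H(\theta_k,z_k)+e^{-y_k}T_{k+1}\le H(\theta_k,z_k)+e^{-\theta_kz_k}H(\Theta_{k+1},z_k)=H(\Theta_k,z_k).
$$
In particular $T_1\le1$.

If the system works, then $C$ has a first working subsystem. Given that it is the $i$-th one, the system works with probability at most $R(y^i)$, by independence and monotonicity. Therefore
$$
R(y)\le\sum_{i=1}^m e^{-(y_1+\cdots+y_{i-1})}(1-e^{-y_i})R(y^i)
\le T_1\max_{i\in C}e^{-s_i}R(y^i),
$$
and the lemma follows.
\end{proof}

Algorithm \ref{alg:greedy} applies this step as long as possible. The general idea of conditioning on influential elements until none is left is familiar from the container method; compare \cite[Section 4]{campos}. The algorithm is used only in proofs.

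\begin{algorithm}[ht]
\DontPrintSemicolon
\SetAlgoLined
\KwData{$y,s\in{\mathbb R}_+^n$ with $R(y)>0$}
\KwResult{a set $A$ of subsystems}
$A=\emptyset$\;
\While{some cut $C$, light for $(y,s)$, is disjoint from $A$}{
Choose $i\in C$ with $R(y^{A\cup\{i\}})\ge e^{s_i}R(y^A)$\;
$A=A\cup\{i\}$\;
}
\caption{Greedy covering of the light cuts}\label{alg:greedy}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Let $y,s\in{\mathbb R}_+^n$ with $R(y)>0$.
\begin{enumerate}
\item[(a)] There is a set $A$ that meets every light cut and satisfies $s(A)\le-\log R(y)$.
\item[(b)] Suppose that the weights $\lambda_C\ge0$ vanish unless $C$ is light, and that $\sum_{C\ni i}\lambda_C\le s_i$ for all $i$. Then $R(y)\le\exp(-\sum_C\lambda_C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A light cut disjoint from $A$ is also light for $(y^A,s)$, so the choice in Algorithm \ref{alg:greedy} is possible by Lemma \ref{lem:cut}. The algorithm stops after at most $n$ steps, and then $1\ge R(y^A)\ge e^{s(A)}R(y)$. This proves (a). For (b), note that $\sum_C\lambda_C\le\sum_{i\in A}\sum_{C\ni i}\lambda_C\le s(A)$.
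\end{proof}

For pairwise disjoint cuts, the choice $s_i=\lambda_C=\varphi(y(C))$, $i\in C$, turns (b) into the usual bound $R(y)\le\prod_C(1-e^{-y(C)})$. What we gain is that the cuts may overlap arbitrarily.

\section{A review on covering polyhedra}\label{sec:review}

The material of this section is standard; see \cite{cornuejols,schrijver}.

\subsection{The integrality gap}
The covering polyhedron of the structure is
$$
Q=\{f\in{\mathbb R}^n_+ ~:~ f(C)\ge1\mbox{ for all }C\in\CC\}.
$$
Its minimal integer points are the vectors $\one_P$, $P\in\PP$. For a series system the cuts are singletons, and these are the covering constraints of \cite{castro}. The \emph{integrality gap} is the least number $\alpha\geq 1$ such that
\begin{equation}\label{eq:gap}
\min_{P\in\PP}w(P)\le\alpha\min_{f\in Q}w\cdot f\qquad\mbox{for all } w\in{\mathbb R}^n_+.
\end{equation}
By continuity, it is enough to consider positive $w$. By the separation theorem, for each $f\in Q$ there is a probability distribution $\theta$ on $\PP$ with
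\begin{equation}\label{eq:dom}
\sum_P\theta_P\one_P\le\alpha f.
\end{equation}

\subsection{Ideal structures}
The structure is \emph{ideal} if all the vertices of $Q$ are integral or, equivalently, if $\alpha=1$. The notion goes back to Lehman \cite{lehman}. The following structures are ideal:
\begin{itemize}
\item \emph{Two-terminal networks.} The subsystems are the edges of a graph or digraph, and $\PP$ consists of the paths from one given vertex to another.
\item \emph{Broadcast networks.} The subsystems are the arcs of a digraph, and $\PP$ consists of the spanning arborescences with a given root \cite{edmonds,fulkerson}.
\item \emph{Linear consecutive-$k$-out-of-$n$:F systems.} The cuts are intervals, so their incidence matrix is totally unimodular.
\end{itemize}

\subsection{Trees and forests}
In an \emph{all-terminal network}, $\PP$ consists of the spanning trees of an undirected graph. More generally, a \emph{multi-terminal network} works when every pair in a given list of pairs of vertices is connected. For these structures $\alpha\le2$. In fact, for rational $w\ge0$ one can find in polynomial time a forest $P\in\PP$ with $w(P)\le2\min_{f\in Q}w\cdot f$ \cite{akr,gw}. The all-terminal cycle on $N$ vertices has $\alpha\ge2-2/N$, as is seen from $w_i=1$ and $f_i=1/2$.

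\section{The series-parallel optimum for ideal structures}\label{sec:main}

We first show how to split a design into series-parallel designs without losing reliability.

\begin{theorem}\label{thm:split}
Let $y\in{\mathbb R}_+^n$ with $R(y)>0$, and put $S=-\log R(y)$. There is a vector $f\in Q\cap[0,1]^n$, which vanishes wherever $y$ does, such that the numbers $z_i=y_i/f_i$, defined for $f_i>0$, have the following properties.
\begin{enumerate}
\item[(a)] $\sum_{i:f_i>0}f_i\varphi(z_i)\le S$, and $\varphi(z_i)\le S$ whenever $f_i>0$.
\item[(b)] If the structure is ideal, then $f=\sum_P\theta_P\one_P$ for a probability distribution $\theta$ on $\PP$, and
$$
\prod_{i\in P}(1-e^{-z_i})\ge R(y)\qquad\mbox{for every $P$ with }\theta_P>0.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E$ be the support of $y$, and let $Q_0$ be the set of points of $Q$ that vanish outside $E$. It is nonempty because $R(y)>0$. We proceed in three steps.
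\begin{enumerate}
\item For $i\in E$, define the delay $\ell_i(u)=\varphi(y_i/u)$ for $u>0$, and $\ell_i(0)=0$. It is continuous on $[0,\infty)$ and positive for $u>0$. So
$$
F(g)=\sum_{i\in E}\int_0^{g_i}\ell_i(u)\,du
$$
is continuously differentiable, and strictly increasing in each $g_i$, $i\in E$. Truncating the coordinates at $1$ maps $Q_0$ into itself. Hence $F$ attains its minimum over $Q_0$ at a point $f\in[0,1]^n$, and $f$ is coordinatewise minimal in $Q_0$. Put $s_i=\ell_i(f_i)$ for $i\in E$. Then $s_i=\varphi(z_i)$ if $f_i>0$, and
\begin{equation}\label{eq:fs}
y_i/\varphi(s_i)=f_i\qquad\mbox{for all } i\in E.
\end{equation}
The first-order optimality condition says that $f$ minimizes the linear function $\sum_{i\in E}s_ig_i$ over $g\in Q_0$. Call this minimum $\tau$.

\item By linear programming duality, there are weights $\lambda_C\ge0$ with
$$
\sum_C\lambda_C=\tau,\qquad \sum_{C\ni i}\lambda_C\le s_i\quad(i\in E).
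$$
By complementary slackness, $f(C)=1$ if $\lambda_C>0$, and $\sum_{C\ni i}\lambda_C=s_i$ if $f_i>0$. In the latter case $s_i\le\tau$. Put $s_i=\tau$ for $i\notin E$. Then (\ref{eq:fs}) also holds outside $E$, both sides being zero. So every cut with $\lambda_C>0$ is light for $(y,s)$, and Lemma \ref{lem:greedy}(b) gives $\tau\le S$. This proves (a).

\item Suppose that $\alpha=1$. By (\ref{eq:dom}), $f\ge\sum_P\theta_P\one_P$ for some distribution $\theta$. If $\theta_P>0$, then $P\subset E$, so $\one_P\in Q_0$ and $s(P)\ge\tau$. The minimality of $f$ forces $f=\sum_P\theta_P\one_P$, and hence $\sum_P\theta_Ps(P)=\tau$. It follows that $s(P)=\tau$ for every $P$ with $\theta_P>0$. For such $P$,
$$
\prod_{i\in P}(1-e^{-z_i})=e^{-s(P)}=e^{-\tau}\ge R(y),
$$
which is (b). \qedhere
\end{enumerate}
\end{proof}

For example, take the bridge with terminals $1,4$ and edges $12,13,23,24,34$, of reliabilities $\frac34,\frac12,\frac12,\frac12,\frac34$. It works with probability $0.6875$. The construction gives the paths $124$, $134$ and $1234$ weights close to $0.378$, $0.378$ and $0.244$. With the levels $z_i$, each of the three works with probability close to $0.750$.

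\begin{theorem}\label{thm:ideal}
Problem $(CRP)$ has a series-parallel optimal solution for all positive $\gamma$ and all $R_0\in(0,1)$ if and only if the structure is ideal. Moreover, every structure satisfies
\begin{equation}\label{eq:lower}
\beta(R_0)\ge\frac{\alpha L}{L+\log|\CC|},\qquad\mbox{where } L=-\log(1-R_0).
\end{equation}
\end{theorem}
\begin{proof}
Let the structure be ideal, and apply Theorem \ref{thm:split} to an optimal solution $y$. For each $P$ with $\theta_P>0$, the design with levels $z_i$ on $P$ and zero elsewhere is feasible. The average cost of these designs is
$$
\sum_P\theta_P\sum_{i\in P}\gamma_iz_i=\sum_{i:f_i>0}\gamma_if_iz_i\le\gamma\cdot y,
$$
so one of them is optimal.

Now take any structure, any positive $\gamma$ and any $f\in Q$. In the design $(L+\log|\CC|)f$, each cut fails with probability at most $e^{-L}/|\CC|$, so this design is feasible. On the other hand, a feasible series-parallel design on $P$ has level at least $L$ in every subsystem of $P$, and costs at least $L\gamma(P)$. This proves (\ref{eq:lower}). If $\alpha>1$, it gives $\beta(R_0)>1$ for all $R_0$ close to $1$.
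\end{proof}

The decomposition in Theorem \ref{thm:split} does not depend on the costs. So a series-parallel design is also best when level $u$ in subsystem $i$ costs $g_i(u)\ge0$, with $g_i(0)=0$ and $g_i(u)/u$ nonincreasing. Indeed, $f_i\le1$ gives $f_ig_i(y_i/f_i)\le g_i(y_i)$. This covers fixed charges and quantity discounts.

\begin{corollary}\label{cor:tree}
Every all-terminal network satisfies $\beta(R_0)\le2$ for all $R_0$. The constant $2$ is best possible.
\end{corollary}
\begin{proof}
Let $y$ be optimal, and fix a root. Replace each edge $i$ by two opposite, independent arcs, both with level $y_i$ and rate $\gamma_i$. The probability that the root reaches every vertex is still $R(y)$ \cite{mcdiarmid}. To see this, grow the set of reached vertices by testing an untested edge, or arc, that leaves it. Each edge is tested at most once and in one direction, so the two processes have the same law.

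The new design costs $2\gamma\cdot y$, and its structure is ideal. By Theorem \ref{thm:ideal}, a design on one arborescence is feasible and no more expensive. Forgetting the orientations gives a design on a spanning tree with the same cost and reliability. Sharpness follows from (\ref{eq:lower}) applied to long cycles.
\end{proof}

\section{The series-parallel optimum for general structures}\label{sec:gap}

The integrality gap also controls $\beta$ from above, with no dependence on the number of subsystems or cuts.

\begin{theorem}\label{thm:gap}
For every structure,
\begin{enumerate}
\item[(a)] $\beta(R_0)\le5\alpha$ if $R_0\ge1/2$, and $\lim_{R_0\to1}\beta(R_0)=\alpha$;
\item[(b)] $\beta(R_0)\le144\alpha$ for all $R_0\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y$ be optimal for $(CRP)$, and put $B=\gamma\cdot y$ and $S=-\log R_0$.

(a) Fix $\kappa>0$ and let $\mu=\kappa S/(\alpha B)$. Let $z_i>0$ be the solution of $\varphi(z_i)=\mu\gamma_iz_i$, and put $s_i=\varphi(z_i)$. Take the set $A$ of Lemma \ref{lem:greedy}(a). A cut that misses $A$ is not light, so $\one_A+(y_i/z_i)_i\in Q$. Apply (\ref{eq:gap}) to the weights that are $0$ on $A$ and $s_i$ elsewhere. We get $P\in\PP$ with
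$$
s(P)\le s(A)+\alpha\sum_i s_i\frac{y_i}{z_i}\le S+\alpha\mu B=(1+\kappa)S.
$$
The design with levels $z_i$ on $P$ has reliability at least $R_0^{1+\kappa}$, and its cost is $s(P)/\mu\le\alpha(1+1/\kappa)B$. Scaling it with Lemma \ref{lem:scale}, we obtain
$$
\beta(R_0)\le\alpha\Bigl(1+\frac1\kappa\Bigr)\frac{\log(1-R_0)}{\log(1-R_0^{1+\kappa})}.
$$
The last quotient is $\varphi(S)/\varphi((1+\kappa)S)$. It tends to $1$ as $R_0\to1$. Since $\kappa$ is arbitrary, this and (\ref{eq:lower}) give the limit. By the proof of Lemma \ref{lem:scale}, the quotient is nondecreasing in $S$. So for $\kappa=1$ and $R_0\ge1/2$ the bound is at most $2\alpha\log2/\log(4/3)<5\alpha$.

(b) We may assume $R_0<1/2$. We use a random version of the greedy procedure. It maintains a vector $v$ with $R(v)>0$, in which each subsystem is \emph{undecided} ($v_i=y_i$), \emph{kept} ($v_i=\infty$) or \emph{discarded} ($v_i=0$). At first all are undecided. For undecided $i$, put
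$$
h_i=R(v)/R(v^i),\qquad u_i=-\log(1-h_i)\in(0,\infty],
$$
so that $\varphi(u_i)=-\log h_i$.
\begin{enumerate}
\item \emph{A cheap path set always exists.} Let $g_i$ be $1$, $0$ or $y_i/u_i$ according as $i$ is kept, discarded or undecided. Then $g\in Q$. Otherwise some cut has $g(C)<1$, and contains no kept subsystem. For small $\delta>0$, it is light for $v$ and $s_i=\log(R(v^i)/R(v))+\delta$, which contradicts Lemma \ref{lem:cut}. Averaging in (\ref{eq:dom}), we find $P\in\PP$, contained in the support of $g$, whose set $P'$ of undecided members satisfies
\begin{equation}\label{eq:cheap}
\sum_{i\in P'}\gamma_iu_i\le\alpha B.
\end{equation}

\item \emph{The procedure.} There are two kinds of steps, and both assign a level $z_i$ to the subsystem that they keep.

If some undecided $i$ has $h_i\le1/8$, we make a \emph{random step}. With probability $\pi=(1-e^{-y_i})/h_i$ we keep $i$ and define $z_i$ by $1-e^{-z_i}=4h_i$. Otherwise we discard $i$. Conditioning on the state of subsystem $i$ shows that $\pi\le1$, and that discarding multiplies $R(v)$ by $e^{y_i}(1-\pi)\ge1-\pi$.

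If there is no such $i$, we make a \emph{greedy step}. We take $P$ as in (\ref{eq:cheap}), keep an $i\in P'$ with the largest ratio $\varphi(u_i)/(\gamma_iu_i)$, and set $z_i=4u_i$. At such a step, (\ref{eq:scale}) with $\sigma=\log8$ and the inequality $1-(7/8)^4>8^{-1/2}$ give
\begin{equation}\label{eq:half}
\varphi(4u_j)\le\varphi(u_j)/2\qquad\mbox{for every undecided } j.
\end{equation}

We stop when the set $K$ of kept subsystems contains a member of $\PP$, or when the sum of $\gamma_iu_i$ over the greedy steps reaches $\alpha B$. Before that, $P'$ is nonempty. By (\ref{eq:cheap}), the sum never exceeds $2\alpha B$.

\item \emph{The resulting design.} For $i\in K$, let $h_i$ and $u_i$ now denote the values at the moment when $i$ was kept. Let $M$ be the number of subsystems kept in random steps, and $X$ the sum of $\gamma_iz_i$ over them. Let $D$ be the product of $(1-\pi)^{-1}$ over the steps that discarded, and $G$ the sum of $\varphi(u_i)$ over the greedy steps. Keeping $i$ divides $R(v)$ by $h_i$, and $R(v)\le1$ at the end. Hence $\prod_{i\in K}h_i\ge R_0/D$.

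If $K$ contains no member of $\PP$, take the greedy step whose chosen ratio $\nu$ was smallest. Then $G\ge\nu\alpha B$. With the set $P'$ and the values $u_j$ of that step, (\ref{eq:cheap}) gives $\sum_{j\in P'}\varphi(u_j)\le\nu\alpha B\le G$. We set $z_j=4u_j$ for $j\in P'\setminus K$.

In both cases, the set $W$ of subsystems with an assigned level contains a member of $\PP$, and the total cost is at most $X+12\alpha B$. By (\ref{eq:half}), the sum of $\varphi(z_i)$ over the members of $W$ that were not kept in a random step is at most $G/2+G/2$. Therefore
$$
\prod_{i\in W}(1-e^{-z_i})\ge4^M\prod_{i\in K}h_i\ge\frac{4^MR_0}{D}.
$$

\item \emph{A good outcome.} In a random step $4h_i\le1/2$, so $z_i\le(8\log2)h_i\le6h_i$, and the expected increase of $X$ is at most $6\gamma_iy_i$. Each subsystem is treated at most once, so ${\mathbb E}X\le6B$. The same step multiplies $2^{-M}\sqrt D$ by a factor of conditional expectation $\pi/2+\sqrt{1-\pi}\le1$. Thus some outcome has
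$$
2^{-M}\sqrt D+\frac{X}{6B}\le2,
$$
and then $4^M/D\ge1/4$ and $X\le12B$.
\end{enumerate}
Restricting $z$ to a member of $\PP$ inside $W$, we get a series-parallel design of cost at most $24\alpha B$ and reliability at least $R_0/4$. We multiply its levels by $6$. By Lemma \ref{lem:scale}, its reliability becomes at least $1-(1-R_0/4)^6$. This concave function of $R_0$ is at least $R_0$ at $0$ and at $1/2$, and so on the whole interval between them.
\end{proof}

\section{Integer designs and computational results}\label{sec:comp}

We return to $(RP)$, and denote its optimal value by $\OPT$.

\begin{theorem}\label{thm:integer}
Let $x$ be feasible for $(RP)$ and let $t\ge1$. There is an integer series-parallel design, with a single component type in each subsystem, whose reliability is at least $1-(1-R_0)^t$ and whose cost is at most
$$
t\beta(R_0)\,c(x)+\sum_{(i,j):\,x_{ij}>0}c_{ij}\;\le\;(t\beta(R_0)+1)\,c(x).
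$$
In particular, $(RP)$ has a feasible series-parallel design of cost at most $2\,\OPT$ for ideal structures, and at most $3\,\OPT$ for all-terminal networks. Neither constant can be lowered, the first one not even for two-terminal networks.
\end{theorem}
\begin{proof}
Let $y=y(x)$. If $y_i>0$, let $j(i)$ minimize $c_{ij}/a_{ij}$ among the types with $x_{ij}>0$, and let $\gamma_i$ now denote that minimum. If $y_i=0$, choose $\gamma_i>\beta(R_0)c(x)/L$, where $L=-\log(1-R_0)$. Since $\gamma\cdot y\le c(x)$, there is a series-parallel $z$ with $R(z)\ge R_0$ and $\gamma\cdot z\le\beta(R_0)c(x)$. Its positive levels are at least $L$, so it uses no subsystem with $y_i=0$. Install $\lceil tz_i/a_{ij(i)}\rceil$ components of type $j(i)$ in each subsystem used by $z$. The cost is as stated, and Lemma \ref{lem:scale} gives the reliability. The constants $2$ and $3$ come from $t=1$, Theorem \ref{thm:ideal} and Corollary \ref{cor:tree}.

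For the sharpness of $2$, take a triangle. The component for the edge between the terminals has cost $1$ and reliability $1/2$. Those for the other two edges have cost $4\delta$ and reliability $\delta$. Let $R_0=(1+\delta^2)/2$. One component on each edge is feasible and costs $1+8\delta$. The direct edge alone needs two components. The other path needs at least $1/(2\delta)$ components on each edge. So every feasible series-parallel design costs at least $2$, and we let $\delta\to0$.

For the sharpness of $3$, take two edge-disjoint Hamiltonian cycles on $N\ge5$ vertices. On the first cycle, components have cost $1$ and failure probability $q=2^{-2N^3}$. On the second, they have cost $N^{-3}$ and failure probability $1/2$. Let $R_0=1-q^2/2$. Install one component on each edge of the first cycle and $N$ on each edge of the second. The cost is $N+1/N$. Every cut contains at least two edges of each cycle, so the system fails with probability at most $2^Nq^24^{-N}\le q^2/2$. In a feasible tree, each edge must fail with probability at most $q^2/2$, and this costs at least $3$ on either cycle. So the tree costs at least $3(N-1)$, and we let $N\to\infty$.
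\end{proof}

The additive term in Theorem \ref{thm:integer} is bounded independently of $R_0$. So, for an ideal structure with fixed components, the ratio between the two integer optima tends to $1$ as $R_0\to1$.

The theorem also allows us to design networks without ever evaluating the reliability of anything but a forest. We use two known results. Suppose that the edges of a multigraph have nonnegative rational costs and lengths, and fix $\varepsilon>0$. Among the paths between two given vertices, directed or not, whose length is at most a given bound, one whose cost is within a factor $1+\varepsilon$ of the minimum can be found in polynomial time \cite{hassin,lorenz}. The same holds for spanning trees \cite{hassinlevin}. In both cases the bound on the length is respected exactly.

\begin{theorem}\label{thm:alg}
Let $c_{ij}$, $r_{ij}$ and $R_0$ be rational numbers given in binary, and fix $\varepsilon>0$. A feasible solution of $(RP)$ can be computed in deterministic polynomial time with cost at most
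\begin{enumerate}
\item[(a)] $(2+\varepsilon)\,\OPT$ for two-terminal networks, directed or undirected;
\item[(b)] $(3+\varepsilon)\,\OPT$ for all-terminal networks;
\item[(c)] $14\,\OPT$ for multi-terminal networks, if $R_0\ge1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\varepsilon\le1/200$ is rational. Put $S=-\log R_0$ and $\eta=\varepsilon R_0(1-R_0)\le\varepsilon S$, and compute a rational $S'\in[S-\eta/2,S]$.

For each pair $(i,j)$, list the integers $m=\lceil(1+\varepsilon)^h\rceil$, $h=0,1,\ldots$, up to the first one that is at least $8n/(r_{ij}\eta)$. For this last one, $(1-r_{ij})^m\le\eta/(8n)$, and so $\varphi(ma_{ij})\le\eta/(4n)$. Each listed $m$ defines an \emph{option} for edge $i$, namely $m$ components of type $j$. Its cost is $mc_{ij}$, and its length is a rational number between $\varphi(ma_{ij})$ and $\varphi(ma_{ij})+\eta/(4n)$. The number of options and the number of bits of precision are polynomial. Two properties hold.
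\begin{itemize}
\item A choice of options on the edges of some $P\in\PP$, of total length at most $S'$, is feasible for $(RP)$.
\item For every $(i,j)$ and every integer $m\ge1$, some option for edge $i$ has cost at most $(1+\varepsilon)mc_{ij}$ and length at most $\varphi(ma_{ij})+\eta/(2n)$. Take the least listed integer that is at least $m$, or the last one if there is none.
\end{itemize}

For (a) and (b), apply Theorem \ref{thm:integer} to an optimal solution, with $t=1+\varepsilon$. The resulting design has reliability at least $1-(1-R_0)^{1+\varepsilon}\ge R_0+\eta$, and $-\log(R_0+\eta)\le S-\eta$. By the second property, some choice of options on a member of $\PP$ has length at most $S-\eta/2\le S'$ and cost at most $(1+\varepsilon)^2(\beta(R_0)+1)\OPT$. Regard the options as parallel edges, and run the scheme for paths or for trees with length bound $S'$. It returns a feasible design of cost at most $(1+\varepsilon)^3(\beta(R_0)+1)\OPT$. Theorem \ref{thm:ideal} and Corollary \ref{cor:tree} give (a) and (b), after rescaling $\varepsilon$.

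For (c), given $\mu>0$, let $w_i$ be the minimum of ${\rm length}+\mu\cdot{\rm cost}$ over the options for edge $i$. Compute a forest $P\in\PP$ with $w(P)\le2\min_{f\in Q}w\cdot f$, and use the minimizing options on its edges. To analyze this, apply Theorem \ref{thm:split}(a) to $y(x)$, with $x$ optimal. Since $\varphi(z_i)\le S\le\log2$, inequality (\ref{eq:scale}) gives
$$
\varphi(3z_i)\le\frac{\log(8/7)}{\log2}\,\varphi(z_i)\le0.193\,\varphi(z_i).
$$
With $j(i)$ as in the previous proof and $m_i=\lceil3z_i/a_{ij(i)}\rceil$, we have $\sum_{i:f_i>0}f_im_ic_{ij(i)}\le4\,\OPT$, because $f_iz_i=y_i$ and $f_i\le1$. Hence
$$
w\cdot f\le0.193\,S+\eta/2+4(1+\varepsilon)\mu\,\OPT\le0.2\,S'+4(1+\varepsilon)\mu\,\OPT.
$$
For some integer power $\mu$ of $1+\varepsilon$, the last term lies between $0.3\,S'/(1+\varepsilon)$ and $0.3\,S'$. Then $w(P)\le S'$. So the design has length at most $S'$ and cost at most
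$$
S'/\mu\le\tfrac{40}{3}(1+\varepsilon)^2\,\OPT<14\,\OPT.
$$
Finally, $\OPT$ lies between $\min c_{ij}$ and the cost of a last option on every edge, which is a feasible design. So only polynomially many powers need to be tried. We return the cheapest of the resulting designs that has length at most $S'$.
\end{proof}

Some constant larger than $1$ is unavoidable in (b), unless ${\rm P}={\rm NP}$. Indeed, on $N$ vertices let all the components fail with probability $q=2^{-N-1}$, and let $R_0=1-q/2$. A design with a bridge fails with probability at least $q$, while a $2$-edge-connected one fails with probability at most $2^Nq^2=q/2$. So $(RP)$ becomes the minimum cost $2$-edge-connected spanning multisubgraph problem, which is APX-hard \cite{pritchard}.

\section{Conclusion}\label{sec:conclusion}

When failures are independent and components can be replicated freely, the advantage of a complex system over a series-parallel one is governed by the integrality gap of a linear program that involves no probabilities. For continuous allocations the advantage is absent exactly for ideal structures, and for all-terminal networks it is at most a factor $2$. Integer variables add at most $1$ to these factors. This gives the series-parallel model of \cite{castro} a guarantee against all the designs on the network, and not only against those of its own shape.

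Two questions remain open. We do not know whether $\beta(R_0)\le\alpha$ holds for every structure and every $R_0$. We also do not know whether the factors $2$ and $3$ can be improved in polynomial time. By Theorem \ref{thm:integer}, such an algorithm would have to produce designs that are not series-parallel.

\begin{thebibliography}{99}
\small

\bibitem{akr} A. Agrawal, P. Klein, R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, SIAM J. Comput. 24 (1995).

\bibitem{andreev} K. Andreev, B.M. Maggs, A. Meyerson, J. Saks, R.K. Sitaraman, Algorithms for constructing overlay networks for live streaming, arXiv:1109.4114 (2011).

\bibitem{barlow} R.E. Barlow, F. Proschan, Statistical Theory of Reliability and Life Testing, Holt, Rinehart and Winston (1975).

\bibitem{beckmann} M. Beckmann, C.B. McGuire, C.B. Winsten, Studies in the Economics of Transportation, Yale University Press (1956).

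\bibitem{bishop} P. Bishop, A. Povyakalo, Optimising the reliability that can be claimed for a software-based system based on failure-free tests of its components, arXiv:2201.12829 (2022).

\bibitem{campos} M. Campos, W. Samotij, Towards an optimal hypergraph container lemma, arXiv:2408.06617 (2024).

\bibitem{castro} F. Castro, J. Gago, I. Hartillo, J. Puerto, J.M. Ucha, Exact cost minimization of a series-parallel system, arXiv:1203.3307 (2012).

\bibitem{cckk} D. Chakrabarty, C. Chekuri, S. Khanna, N. Korula, Approximability of capacitated network design, Algorithmica 72 (2015).

\bibitem{cjk} K. Chandrasekaran, R. Jiang, K. Kalathur, Multi-tier flexible graph connectivity, arXiv:2608.28313 (2026).

\bibitem{chern} M.-S. Chern, On the computational complexity of reliability redundancy allocation in a series system, Oper. Res. Lett. 11 (1992).

\bibitem{colbourn} C.J. Colbourn, Edge-packings of graphs and network reliability, Discrete Math. 72 (1988).

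\bibitem{cornuejols} G. Cornu\'ejols, Combinatorial Optimization: Packing and Covering, SIAM (2001).

\bibitem{dengiz} B. Dengiz, F. Altiparmak, A.E. Smith, Efficient optimization of all-terminal reliable networks, using an evolutionary approach, IEEE Trans. Reliab. 46 (1997).

\bibitem{edmonds} J. Edmonds, Optimum branchings, J. Res. Nat. Bur. Standards 71B (1967).

\bibitem{feng} W. Feng, Y. Fu, H. Guo, Approximating two-terminal network reliability, arXiv:2608.02523 (2026).

\bibitem{fulkerson} D.R. Fulkerson, Packing rooted directed cuts in a weighted directed graph, Math. Programming 6 (1974).

\bibitem{gw} M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995).

\bibitem{hassin} R. Hassin, Approximation schemes for the restricted shortest path problem, Math. Oper. Res. 17 (1992).

\bibitem{hassinlevin} R. Hassin, A. Levin, An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection, SIAM J. Comput. 33 (2004).

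\bibitem{jan} R.-H. Jan, F.-J. Hwang, S.-T. Chen, Topological optimization of a communication network subject to a reliability constraint, IEEE Trans. Reliab. 42 (1993).

\bibitem{karger} D.R. Karger, A fully polynomial randomized approximation scheme for the all terminal network reliability problem, arXiv:cs/9809012 (1998).

\bibitem{lehman} A. Lehman, On the width-length inequality, Math. Programming 17 (1979).

\bibitem{lorenz} D.H. Lorenz, D. Raz, A simple efficient approximation scheme for the restricted shortest path problem, Oper. Res. Lett. 28 (2001).

\bibitem{lyons} R. Lyons, Random walks, capacity and percolation on trees, Ann. Probab. 20 (1992).

\bibitem{mcdiarmid} C. McDiarmid, General percolation and random graphs, Adv. in Appl. Probab. 13 (1981).

\bibitem{pritchard} D. Pritchard, $k$-edge-connectivity: approximation and LP relaxation, Proceedings of WAOA 2010, Springer (2011).

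\bibitem{provan} J.S. Provan, M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput. 12 (1983).

\bibitem{ruan} N. Ruan, X. Sun, An exact algorithm for cost minimization in series reliability systems with multiple component choices, Appl. Math. Comput. 181 (2006).

\bibitem{schrijver} A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer (2003).

\bibitem{valiant} L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979).

\bibitem{yeh} W.-C. Yeh, A BAT-based exact-solution algorithm for the series-parallel redundancy allocation problem with mixed components, arXiv:2204.04472 (2022).

\end{thebibliography}

\end{document}
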